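# Optimal Point-Mass Flight Through a Given Corridor of Boxes Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corridor is a chain of boxes in which only consecutive boxes meet, so it leaves a vehicle no choice of route. We prove that optimal flight through a given three-dimensional corridor is nevertheless NP-hard for the continuous-time point-mass model of a quadrotor. For minimum-energy flight from rest to rest, this holds whenever hovering is strictly admissible. For minimum-time landing from a given moving state, it holds when the maximum thrust is a Euclidean norm bound. Both problems are also NP-hard in the plane if rectangular obstacles are allowed, and so is planar minimum-time planning among polygonal obstacles with componentwise acceleration bounds. All reductions are from PARTITION, so the hardness is in the weak sense.

## I. Introduction

Corridor planning is the optimal control of a point mass subject to

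$$
\mu\ddot r=u-\mu g e_3,\qquad u\in\mathbb U,\qquad \|\dot r\|\le v_{\max},\qquad r\in\mathbb B_1\cup\dots\cup\mathbb B_N \tag{1}
$$

at all times. Here $r\in\mathbb R^3$ is the position, $u$ the thrust, $\mu>0$ the mass, $g\ge0$ the gravity constant, and $v_{\max}>0$ a speed limit. The sets $\mathbb B_j$ are full-dimensional, closed, axis-aligned boxes. They form a *corridor* if consecutive boxes meet in a two-dimensional rectangle and all other pairs are disjoint.

Yu and Topcu [1] apply conic infeasibility detection to two sampled problems for this vehicle. They find a minimum landing time by bisection over convex problems. For minimum-energy flight in a corridor of two boxes, they use at most 42 convex problems to fix 17 of the 21 binary variables. These examples raise a natural question: once the route is known, can a polynomial amount of convex optimization find the optimal trajectory?

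There is reason to hope so. Problem (1) is convex once the times of transition between boxes are fixed. Time-optimal motion along a fixed path is a convex problem [2], and so is finding the shortest path through a corridor. The classical hardness proofs in motion planning [3], [4] use obstacles to create exponentially many routes, and a corridor has only one.

We show that the answer is negative unless P = NP. The following problems are NP-hard.

1. Minimum-time landing through a three-dimensional corridor, from a given moving state and with a Euclidean bound on the maximum thrust (Theorem 1).
2. Minimum-energy flight from rest to rest through a three-dimensional corridor, when the hover thrust is interior to $\mathbb U$ (Theorem 2).
3. The planar versions of both problems with rectangular obstacles, and planar minimum-time planning among polygonal obstacles with componentwise acceleration bounds (Theorem 3).

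The first two results apply to the vehicle of [1]. They concern continuous time and an unbounded number of boxes. We also show, with no complexity assumption, that an exact mixed-integer convex formulation of the energy problem needs $\Omega(N)$ binary variables on some corridors (Corollary 1).

The proofs use one gadget. The vehicle climbs quickly while it crosses a thin wall through a vertical slit. Its own inertia carries it away from the slit and back again, so it can cross cheaply only at an early or a late instant. The vertical motion then adds up the effects of these choices.

Section II gives notation and related work. Section III constructs the corridor. Section IV applies the construction to the three problems, and Section V concludes.

## II. Preliminaries and related work

### A. Notation and preliminaries

We write $r=(x,y,z)$ and $r_h=(x,y)$. Trajectories have absolutely continuous velocity and square-integrable acceleration. The vehicle parameters are fixed, with $\mu$ and $g$ rational. Corridors, boundary states and thresholds are rational inputs written in binary.

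An instance of PARTITION is a list of positive integers $a_1,\dots,a_n$. It asks whether some $\sigma\in\{-1,1\}^n$ is *balanced*, meaning that $\sum_i\sigma_ia_i=0$. This problem is NP-complete [5]. Let $A=\sum_ia_i$.

Every constant hidden in $O(\cdot)$ in the reductions is bounded by a polynomial in $A$ that depends only on the vehicle. We use a small parameter $\delta=(CA^c)^{-8}$, where $C$ and $c$ are sufficiently large fixed integers. Each of the finitely many error terms $O(\delta^s)$ with $s>0$ is then as small as required, while $\delta$ has a number of bits proportional to $\log(2A)$.

The following form of the minimum-curvature property of splines [6] follows by integrating by parts twice.

**Lemma 1.** *Let $S$ be a $C^2$ piecewise cubic function on $[a,b]$ whose third derivative jumps by $J_k$ at the knot $\theta_k$. Let $f=S+e$. Then*

$$
\int_a^b\ddot f^2=\int_a^b\ddot S^2+\int_a^b\ddot e^2+2\big[\ddot S\dot e-S'''e\big]_a^b+2\sum_kJ_k\,e(\theta_k).
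$$

### B. Corridor planning via convex optimization

Many planners choose the transition times and then solve a convex problem [7], [8]. Others assign parts of the trajectory to convex sets with binary variables [1], [9], use bisection and infeasibility detection [10], or alternate between convex subproblems [11], [12]. Theorems 1 and 2 show that no such scheme can solve all instances of (1) exactly in polynomial time unless P = NP.

### C. Complexity of motion planning

Canny and Reif [3] proved that shortest paths among three-dimensional obstacles are NP-hard. Donald, Xavier, Canny and Reif [4] noted the corresponding hardness under bounded acceleration and gave approximation algorithms for trajectories with a safety margin. Shortest paths in graphs of convex sets are also NP-hard [13]. In all these problems the route must be chosen.

In the plane, Canny, Rege and Reif [14] gave an exact polynomial-space algorithm for componentwise acceleration bounds. We know of no earlier NP-hardness result for that problem, or for a given corridor. Planar hardness is known for curvature-constrained paths [15], [16] and for the makespan of two robots [17].

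Chaining two-way gadgets to encode PARTITION is a standard device; see, e.g., [17]. The new ingredient here is a two-way choice created by inertia along a single route.

## III. A corridor with binary choices

Set

$$
\ell=\frac1{400nA^2},\qquad \omega=\delta^{16},\qquad t_{ik}=\tfrac12+(4i-4+k)\ell\quad(1\le i\le n,\ 0\le k\le3).
$$

All these times lie in $[0.5,0.51]$. Let $\bar t_i=t_{i0}+3\ell/2$. Choose positive rationals $b_i$ with $|b_i^2-a_i|\le\delta$, and put $w_i=b_i^2$ and $W=\sum_iw_i$.

The construction takes two further inputs: offsets $\beta_i=O(\delta^2)$, and a nominal height function $\bar z$, which is either $t^2/2$ or $3t^2-2t^3$. Let $h_{ik}=\bar z(t_{ik})$.

Gadget $i$ has the local horizontal coordinates

$$
p=(X,Y)=\frac{(x-x_i,\ y)}{\delta b_i},\qquad x_1=0,\quad x_{i+1}=x_i+\delta(b_i+b_{i+1}).
$$

Dropping the index $i$, it consists of five boxes.

| Box | $X$ | $Y$ | $z$ |
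|---|---|---|---|
| entry | $[-2,\beta-\omega^3]$ | $[-1,8]$ | $[h_0,h_1]$ |
| left | $[-2,\beta-\omega^3]$ | $[6,8]$ | $[h_1,h_2]$ |
| slit | $[\beta-\omega^3,\beta+\omega^3]$ | $[6,6+\omega]$ | $[h_1+\omega^3,h_2-\omega^3]$ |
| right | $[\beta+\omega^3,2]$ | $[6,8]$ | $[h_1,h_2]$ |
| exit | $[\beta+\omega^3,2]$ | $[-1,8]$ | $[h_2,h_3]$ |

The vertical line $p=(1,0)$ of gadget $i$ is the line $p=(-1,0)$ of gadget $i+1$. Between the heights $h_{i3}$ and $h_{i+1,0}$ we place a *tube* around this line: a box whose square cross-section has half-width $\delta\omega$ in $(x,y)$. A first tube runs from $z=-1$ to $h_{10}$ along the entry line of gadget 1. A last tube runs from $h_{n3}$ to $z=2$ along the exit line of gadget $n$.

Nonconsecutive boxes have disjoint ranges of $x$ or of $z$. The result is therefore a corridor of $6n+1$ boxes.

A height function $z$ *tracks* $\bar z$ if $|z-\bar z|+|\dot z-\dot{\bar z}|=O(\delta)$ throughout the flight. Such a function crosses each height $h_{ik}$ exactly once, at a time $\theta_{ik}=t_{ik}+O(\delta)$. We write $\theta_i=(\theta_{i0},\dots,\theta_{i3})$.

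There are two ideal ways to pass a gadget. Given times $\theta=(\theta_0,\dots,\theta_3)$, an offset $\beta$ and a sign $\sigma$, let $p_\sigma=(X_\sigma,Y_*)$ be the pair of $C^2$ cubic splines defined as follows.

- The motion starts at rest at $(-1,0)$ at time $\theta_0$ and ends at rest at $(1,0)$ at time $\theta_3$.
- The spline $Y_*$ has knots at $\theta_1$ and $\theta_2$, where it equals $6$.
- The spline $X_\sigma$ has one knot, where it equals $\beta$. The knot is $\theta_1$ if $\sigma=-1$ and $\theta_2$ if $\sigma=1$.

Let $E_\sigma(\theta,\beta)=\int_{\theta_0}^{\theta_3}\|\ddot p_\sigma\|^2$. This is a rational function. Its first two derivatives are $O(1)$ near the *nominal data* $\theta_k=t_{ik}$, $\beta=0$.

**Proposition 1.** *At the nominal data,*

$$
E_\sigma=E_0:=\frac{432+33/8}{\ell^3},\qquad \int(t-\bar t_i)\|\ddot p_\sigma\|^2\,dt=\frac{65\sigma}{16\ell^2},
$$

$$
\partial_\beta E_\sigma=-\frac{39\sigma}{4\ell^3},\qquad \nabla_\theta E_\sigma=q+\sigma\Delta,\qquad \Delta=\frac{195}{32\ell^4}(-1,1,1,-1),
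$$

*where $q$ is a rational vector that does not depend on $\sigma$.*

*Proof.* See Appendix A. ∎

The two passages thus use the same energy but spend it at different times. The next two lemmas show that every economical trajectory is close to one of them in each gadget, and that every combination of them can be flown.

**Lemma 2.** *Suppose that $r$ stays in the corridor, $z$ tracks $\bar z$, and*

$$
\int\|\ddot r_h\|^2\le\delta^2\big(WE_0+O(\delta^{1/4})\big).
$$

*Then there is $\sigma\in\{-1,1\}^n$ such that, for every $i$,*

$$
\int_{\theta_{i0}}^{\theta_{i3}}\|\ddot p\|^2\ \ge\ E_{\sigma_i}(\theta_i,\beta_i)+\int_{\theta_{i0}}^{\theta_{i3}}\|\ddot p-\ddot p_{\sigma_i}\|^2-O(\delta^4). \tag{2}
$$

*The last integral is $O(\delta^{1/4})$, and $\|p-p_{\sigma_i}\|=O(\delta^{1/8})$ on $[\theta_{i0},\theta_{i3}]$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *Let $z$ track $\bar z$, and let $\sigma\in\{-1,1\}^n$. There is a horizontal motion that keeps $r$ in the corridor, rests on the tube axes outside the intervals $[\theta_{i0},\theta_{i3}]$, and satisfies $\|\ddot p-\ddot p_{\sigma_i}\|=O(\omega^2)$ on each of these intervals.*

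*Proof.* See Appendix C. ∎

## IV. Applications in constrained optimal control

### A. Minimum-time landing

**Assumption 1.** There is a rational $\rho>\mu g$ such that $\mathbb U$ lies in the ball $\{\|u\|\le\rho\}$ and coincides with that ball near $\rho e_3$.

The thrust set of [1] satisfies this assumption with $\rho=5$.

**Theorem 1.** *Suppose that Assumption 1 holds. Given a corridor, an initial position and velocity, a landing point and a deadline, it is NP-hard to decide whether some trajectory of (1) reaches the landing point at rest by the deadline.*

*Proof.* The constraints in (1) are invariant under time reversal, so we describe a takeoff. Choose the unit of length so that $\rho/\mu-g=1$, and put $\kappa=\mu/(2\rho)$. Define the *deficit* $d=1-\ddot z$. Every admissible thrust satisfies

$$
d\ge\kappa\|\ddot r_h\|^2. \tag{3}
$$

Conversely, if $d$ and $\ddot r_h$ are small and $d\ge\kappa\|\ddot r_h\|^2+8\kappa^3\|\ddot r_h\|^4$, then the thrust is admissible.

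Build the corridor with $\bar z=t^2/2$ and $\beta_i=0$. Let $\phi_\sigma(t)=\sum_iw_i\|\ddot p_{\sigma_i}(t)\|^2$, where each spline has nominal data and its acceleration is extended by zero. With $M_0=E_0\sum_iw_i\bar t_i$, Proposition 1 gives

$$
\int\phi_\sigma=WE_0,\qquad \int t\,\phi_\sigma=M_0+\frac{65}{16\ell^2}\sum_i\sigma_ia_i+O(\delta). \tag{4}
$$

Put $\eta=\delta^{1/4}$ and

$$
D^*=\delta^2(\kappa WE_0+2\eta),\qquad M^*=\delta^2(\kappa M_0+\eta).
$$

The vehicle starts at rest at height $0$ on the axis of the first tube. It must reach height $\frac12+M^*$ on the axis of the last tube, with velocity $e_3$, at a time $T\le1+D^*$.

Write $D=\int_0^Td$ and $M=\int_0^Tt\,d$. Then $\dot z(T)=T-D$ and $z(T)=T^2/2-TD+M$. The deadline and the vertical terminal conditions are therefore equivalent to

$$
T=1+D,\qquad D\le D^*,\qquad M-\tfrac12D^2=M^*. \tag{5}
$$

*Suppose that a trajectory exists.* Since $d\ge0$ and $D=O(\delta^2)$, the height tracks $\bar z$. By (3) and (5), Lemma 2 applies and gives a sign vector $\sigma$.

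By (2), the integral of $\kappa\|\ddot r_h\|^2$ over the gadget intervals is at least $D^*-O(\delta^2\eta)$. The rest of the deficit is nonnegative, so its integral is $O(\delta^2\eta)$. Within the gadgets, Lemma 2 and the Cauchy–Schwarz inequality compare $\|\ddot p\|^2$ with $\|\ddot p_{\sigma_i}\|^2$. Together these give

$$
\int_0^T\big|\delta^{-2}d-\kappa\phi_\sigma\big|=O(\delta^{1/8}).
$$

Now (4) and the last equation in (5) yield $\sum_i\sigma_ia_i=O(\delta^{1/8})$. This sum is an integer, so $\sigma$ is balanced.

*Suppose that $\sigma$ is balanced.* Let $\mathcal N$ be the set of times within $\delta$ of some $t_{ik}$. For $\lambda\in[0,15\eta]$, define

$$
d=\delta^2\Big(\kappa\phi_\sigma+\delta^{1/2}\mathbf 1_{[0,0.7]}+\delta^{-1/2}\mathbf 1_{\mathcal N}+\lambda\mathbf 1_{[0.8,0.9]}\Big).
$$

By (4),

$$
\delta^{-2}D=\kappa WE_0+0.1\lambda+O(\delta^{1/2}),\qquad \delta^{-2}M=\kappa M_0+0.085\lambda+O(\delta^{1/2}).
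$$

Thus $D\le D^*$ for every such $\lambda$. By the intermediate value theorem, some $\lambda$ gives $M-D^2/2=M^*$. Taking $T=1+D$ satisfies (5).

The resulting height tracks $\bar z$, with $\theta_{ik}=t_{ik}+O(\delta^2)$. Take the horizontal motion from Lemma 3. It satisfies $\|\ddot r_h\|^2\le\delta^2(\phi_\sigma+O(\delta^2))$ outside $\mathcal N$, and $\|\ddot r_h\|^2=O(\delta^2)$ on $\mathcal N$. Its acceleration vanishes after time $0.7$. The second and third terms of $d$ therefore make the thrust admissible at all times.

Finally, the scaling $r(t)\mapsto s^2r(t/s)$ preserves accelerations and multiplies speeds by $s$. A fixed small rational $s$ makes the speed limit inactive on this trajectory. All data of the instance are computable in polynomial time. ∎

### B. Minimum-energy path-planning

**Assumption 2.** The hover thrust $\mu ge_3$ lies in the interior of $\mathbb U$.

This holds for the vehicle of [1], and also when $\mathbb U=\mathbb R^3$.

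**Theorem 2.** *Suppose that Assumption 2 holds. Given a corridor, two points and a bound, it is NP-hard to decide whether some trajectory of (1) on $[0,1]$ joins the points from rest to rest with $\int_0^1\|u\|^2$ at most the bound.*

*Proof.* From rest to rest, $\int_0^1\|u\|^2=\mu^2(J+g^2)$, where $J=\int_0^1\|\ddot r\|^2$. We therefore work with $J$.

Build the corridor with $\bar z=3t^2-2t^3$. The offsets $\beta_i$ are chosen below. The endpoints lie on the axes of the first and last tubes, at heights $0$ and $1$.

Let $\zeta=z-\bar z$. It belongs to the Hilbert space $\mathcal H$ of functions that vanish with their first derivative at $0$ and $1$, with norm $\|\zeta\|_{\mathcal H}^2=\int\ddot\zeta^2$. By Lemma 1, $\int\ddot z^2=12+\|\zeta\|_{\mathcal H}^2$.

*Step 1: the cost of a sign vector.* If $\|\zeta\|_{\mathcal H}=O(\delta)$, then $z$ tracks $\bar z$ and

$$
\theta_{ik}-t_{ik}=-\frac{\zeta(t_{ik})}{\dot{\bar z}(t_{ik})}+O(\|\zeta\|_{\mathcal H}^2).
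$$

Define

$$
F_\sigma(\zeta)=12+\|\zeta\|_{\mathcal H}^2+\delta^2\sum_iw_iE_{\sigma_i}(\theta_i,\beta_i),\qquad
\Lambda_\sigma(\zeta)=\sum_{i,k}w_i(q_k+\sigma_i\Delta_k)\frac{\zeta(t_{ik})}{\dot{\bar z}(t_{ik})}.
$$

Since $\beta_i=O(\delta^2)$, Taylor's theorem and Proposition 1 give

$$
F_\sigma(\zeta)=12+\delta^2WE_0-\frac{39\delta^2}{4\ell^3}\sum_iw_i\beta_i\sigma_i+\big(1+O(\delta^2)\big)\|\zeta\|_{\mathcal H}^2-\delta^2\Lambda_\sigma(\zeta)+O(\delta^6).
$$

Completing the square shows that $F_\sigma(\zeta)\ge J_\sigma-O(\delta^6)$, where

$$
J_\sigma=12+\delta^2WE_0-\frac{39\delta^2}{4\ell^3}\sum_iw_i\beta_i\sigma_i-\frac{\delta^4}4\|\Lambda_\sigma\|^2. \tag{6}
$$

Let $\zeta_\sigma$ be $\delta^2/2$ times the Riesz representer of $\Lambda_\sigma$. Then $F_\sigma(\zeta_\sigma)=J_\sigma+O(\delta^6)$.

*Step 2: the interaction between gadgets.* The reproducing kernel of $\mathcal H$ is the Green's function of the clamped beam:

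$$
\Gamma(s,t)=\tfrac16s^2(1-t)^2(3t-s-2st),\qquad s\le t.
$$

Since $\dot{\bar z}(t)=6t(1-t)$, we have for $s\le t$

$$
\frac{216\,\Gamma(s,t)}{\dot{\bar z}(s)\dot{\bar z}(t)}=\frac{3s(1-t)}{1-s}-\Big(\frac1{1-s}-1-s\Big)\Big(\frac1t+1-2t\Big). \tag{7}
$$

Expanding with this kernel gives

$$
\|\Lambda_\sigma\|^2=c_0+\sum_ic_i\sigma_i-2\sum_{i<j}\gamma_{ij}\sigma_i\sigma_j.
$$

The coefficients are rational, of size $O(1)$, and computable in polynomial time. They do not depend on the offsets.

The functional $f\mapsto\sum_k\Delta_kf(t_{ik})$ annihilates affine functions. Only the term $-1/((1-s)t)$ in (7) therefore contributes to $\gamma_{ij}$:

$$
\gamma_{ij}=\frac{w_iw_j}{216}\Big(\sum_k\frac{\Delta_k}{1-t_{ik}}\Big)\Big(\sum_k\frac{\Delta_k}{t_{jk}}\Big).
$$

For smooth $f$, there is $\tau\in[t_{i0},t_{i3}]$ with

$$
f(t_{i0})-f(t_{i1})-f(t_{i2})+f(t_{i3})=2\ell^2f''(\tau).
$$

Both $1/t$ and $1/(1-t)$ have second derivative $16$ at $t=\frac12$, and all $t_{ik}$ lie in $[\frac12,\frac12+4n\ell]$. Hence

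$$
\gamma_{ij}=\gamma w_iw_j(1+\epsilon_{ij}),\qquad \gamma=\frac{195^2}{216\ell^4},\qquad |\epsilon_{ij}|\le30n\ell=\frac{0.075}{A^2}.
$$

*Step 3: the reduction.* Choose

$$
\beta_i=-\frac{\delta^2\ell^3c_i}{39w_i}=O(\delta^2).
$$

This cancels every term of (6) that is linear in $\sigma$. With $J_0=12+\delta^2WE_0-\frac{\delta^4}4\big(c_0+\gamma\sum_ia_i^2\big)$, we obtain

$$
J_\sigma=J_0+\frac{\gamma\delta^4}4\Big[\Big(\sum_i\sigma_ia_i\Big)^2+\vartheta_\sigma\Big],\qquad|\vartheta_\sigma|\le\frac1{10}. \tag{8}
$$

Set the bound to $J^*=J_0+\gamma\delta^4/8$.

Suppose that a trajectory has $J\le J^*$. Then $\|\zeta\|_{\mathcal H}=O(\delta)$, and Lemma 2 applies. For the resulting $\sigma$,

$$
J\ge F_\sigma(\zeta)-O(\delta^6)\ge J_\sigma-O(\delta^6).
$$

By (8), $(\sum_i\sigma_ia_i)^2<1$, so $\sigma$ is balanced.

Conversely, let $\sigma$ be balanced. Take $z=\bar z+\zeta_\sigma$ and the horizontal motion of Lemma 3. This trajectory stays in the corridor and has $J=J_\sigma+O(\delta^6)<J^*$. It also satisfies $\|\ddot r\|\le7$ and $\|\dot r\|\le2$. By Assumption 2, scaling all lengths by a fixed small rational makes its thrust and speed admissible. ∎

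The quadratic form in (8) is, up to the error $\vartheta_\sigma$, a half-product in the sense of Badics and Boros [18]. The thrust and speed limits play no part in this reduction. Theorem 2 is thus also a hardness result for time allocation in minimum-acceleration planning without those limits.

The same corridor bounds how many binary variables any preprocessing can eliminate. We use the midpoint argument of Lubin, Vielma and Zadik [19].

**Corollary 1.** *Suppose that Assumption 2 holds. For every even $n$, there is an instance of the problem in Theorem 2 with $6n+1$ boxes whose feasible trajectories do not form a union of fewer than $\binom n{n/2}$ convex sets. Any exact formulation of this set that is convex once its binary variables are fixed has at least $n-\log_2(n+1)$ binary variables.*

*Proof.* Take $a_i=1$. At the nominal data, $X_\sigma(\bar t_i)=-65\sigma/128$; see Appendix A. By Lemma 2, every trajectory with $J\le J^*$ has $|X(\bar t_i)|>1/4$ in every gadget.

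Each balanced $\sigma$ gives such a trajectory. If two sign vectors differ in entry $i$, the midpoint of their trajectories has $|X(\bar t_i)|<1/4$. No convex subset of the feasible set can therefore contain both. The last claim follows from $\binom n{n/2}\ge2^n/(n+1)$. ∎

### C. Planning in the plane

The coordinate $Y$ serves only to close the middle of the slit. In the plane, an obstacle can do this instead.

**Theorem 3.**

1. *Under their respective assumptions, Theorems 1 and 2 hold for motion in a vertical plane when the corridor is replaced by a rectilinear polygon with rectangular holes. This includes the case where $g=0$ and the acceleration is confined to a disc.*
2. *Consider a point in the plane with $|\ddot r_1|\le1$ and $|\ddot r_2|\le1$. Given a polygon with holes, an initial position and velocity, a target point and a deadline, it is NP-hard to decide whether the point can reach the target at rest by the deadline without leaving the polygon.*

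*Proof.* See Appendix D. ∎

## V. Conclusions

Knowing the route does not make optimal point-mass flight tractable. In a three-dimensional corridor of boxes, both minimum-time landing and minimum-energy flight from rest to rest are NP-hard. The hardness is weak: it uses features of size $1/\mathrm{poly}(A)$ and is compatible with approximation algorithms that assume a safety margin [4].

Several cases remain open. Our planar instances have holes, and we do not know the complexity of planar corridors. Theorem 1 uses a nonzero initial velocity, so it does not settle minimum-time flight from rest to rest. We also do not know whether Theorem 2 extends to minimum-jerk or minimum-snap objectives.

## Appendix A. Proof of Proposition 1

Use $s=(t-t_{i0})/\ell$, so that the nominal times are $0,1,2,3$. The powers of $\ell$ are restored by scaling.

The spline $Y_*$ is symmetric about $3/2$. It equals $6(2s^2-s^3)$ on $[0,1]$ and $6+6(s-1)(2-s)$ on $[1,2]$. Its energy is $432$, and it takes values in $[0,7.5]$. Its second derivative is $-12$ on $[1,2]$, and its third derivative jumps by $36$ at each knot.

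For $\sigma=-1$,

$$
X_{-1}(s)=\begin{cases}-1+\frac74s^2-\frac34s^3,&0\le s\le1,\\[2pt] 1-\frac18(3-s)^2-\frac1{16}(3-s)^3,&1\le s\le3.\end{cases}
$$

This function is increasing, has slope $5/4$ at the knot, and equals $65/128$ at $s=3/2$. Its second derivative interpolates the points $(0,\frac72)$, $(1,-1)$ and $(3,-\frac14)$ linearly. Its third derivative therefore jumps by $39/8$, and

$$
\int_0^3(X_{-1}'')^2=\frac{13}4+\frac78=\frac{33}8,\qquad \int_0^3\Big(s-\frac32\Big)(X_{-1}'')^2=\frac{17}8-\frac{99}{16}=-\frac{65}{16}.
$$

A cubic that starts at rest, covers a distance $L$ in time $\tau$ and ends with velocity $v$ has energy

$$
G(L,v,\tau)=\frac{12L^2}{\tau^3}-\frac{12Lv}{\tau^2}+\frac{4v^2}\tau.
$$

For general data, the energy of $X_{-1}$ is

$$
\min_v\ \big[G(1+\beta,v,\theta_1-\theta_0)+G(1-\beta,v,\theta_3-\theta_1)\big].
$$

At the nominal data the minimizer is $v=5/4$. The derivative in $\beta$ is $39/4$, and the derivatives in the two durations are $-49/4$ and $-1/16$. The gradient in $\theta$ is thus $(196,-195,0,-1)/16$.

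The other spline is $X_1(s)=-X_{-1}(3-s)$. It has the same energy and the opposite centered moment, third-derivative jump and $\beta$-derivative. Its gradient is $(1,0,195,-196)/16$. Half the difference of the two gradients is $\frac{195}{32}(-1,1,1,-1)$. The contribution of $Y_*$ does not depend on $\sigma$. ∎

## Appendix B. Proof of Lemma 2

Fix a gadget and drop its index. The hypothesis gives $\int\|\ddot p\|^2=O(1)$.

*Boundary values.* During $[\theta_0-\sqrt\omega,\theta_0]$ the vehicle is in a tube, so $p=(-1,0)+O(\omega)$. By the mean value theorem, each component of $\dot p$ is $O(\sqrt\omega)$ somewhere in this interval. The Cauchy–Schwarz inequality then gives $\dot p(\theta_0)=O(\omega^{1/4})=O(\delta^4)$. The same argument applies at $\theta_3$. Hence the boundary terms in Lemma 1 are $O(\delta^4)$, and $\dot p=O(1)$ on $[\theta_0,\theta_3]$.

*The coordinate $Y$.* Let $e=Y-Y_*$. The corridor forces $Y\ge6$ on $[\theta_1,\theta_2]$, so $e\ge0$ at both knots. Both third-derivative jumps of $Y_*$ are positive. Lemma 1 gives

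$$
\int\ddot Y^2\ge\int\ddot Y_*^2+\int\ddot e^2-O(\delta^4). \tag{9}
$$

*The crossing.* The corridor also forces $X(\theta_1)<\beta<X(\theta_2)$. There is therefore $\tau\in(\theta_1,\theta_2)$ with $X(\tau)=\beta$. At this time the vehicle is in the slit, so $Y(\tau)\le6+\omega$.

Suppose first that $\tau$ is within $\sqrt\omega$ of $\theta_1$ or of $\theta_2$, and choose $\sigma=-1$ or $\sigma=1$ accordingly. Then $X-X_\sigma=O(\sqrt\omega)$ at the knot of $X_\sigma$. Lemma 1 and (9) give (2). In particular, the energy of the gadget is at least $E_0-O(\delta)$.

Suppose instead that $\tau$ is farther than $\sqrt\omega$ from both. We may assume that $\tau$ lies in the first half of $[\theta_1,\theta_2]$, since the other case is the same with time reversed. On $[\theta_1,\theta_2]$ we have $\ddot Y_*=-12\ell^{-2}+O(\delta)$, so

$$
Y_*(\tau)-6\ge\big(3\ell^{-1}-O(\delta)\big)(\tau-\theta_1).
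$$

Since $e(\theta_1)\ge0$ and $Y(\tau)\le6+\omega$, it follows that

$$
\frac{e(\tau)-e(\theta_1)}{\tau-\theta_1}\le-\frac3\ell+O(\delta).
$$

Thus $\dot e$ falls from $O(\delta^4)$ at $\theta_0$ to at most $-3/\ell+O(\delta)$ within time $3\ell/2+O(\delta)$. The Cauchy–Schwarz inequality gives $\int\ddot e^2\ge6\ell^{-3}-O(\delta)$. By (9), the energy of the gadget is at least

$$
438\ell^{-3}-O(\delta)\ \ge\ E_0+\ell^{-3}.
$$

*Summation.* Every gadget uses energy at least $E_0-O(\delta)$, and the weighted total is at most $WE_0+O(\delta^{1/4})$. The second case therefore never occurs, and (2) holds for all $i$. Summing (2) bounds each integral $\int\|\ddot p-\ddot p_{\sigma_i}\|^2$ by $O(\delta^{1/4})$. Integrating twice from $\theta_{i0}$ gives the bound on $p-p_{\sigma_i}$. ∎

## Appendix C. Proof of Lemma 3

Fix a gadget with $\sigma=-1$. The case $\sigma=1$ is symmetric and uses the height $h_2-\omega^2$.

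Let $\theta^*$ be the time at which $z=h_1+\omega^2$. Since $\frac14\le\dot z\le2$ there, we have $\omega^2/2\le\theta^*-\theta_1\le4\omega^2$. Take $Y=Y_*$, and let $X$ be the spline $X_{-1}$ with its knot moved from $\theta_1$ to $\theta^*$. Its acceleration is continuous and piecewise linear, with node values that are smooth functions of the knot. Hence $\|\ddot p-\ddot p_{-1}\|=O(\omega^2)$.

Both splines are within $O(\delta)$ in $C^1$ of the nominal ones. Therefore $|X|\le2$ and $-1\le Y\le8$. On $[\theta_1,\theta_2]$ the function $Y$ is concave with end values $6$, so $Y\ge6$ there.

The nominal $X$ is increasing, with slope $5/(4\ell)$ at its knot. Thus $X\le\beta-\omega^3$ before an interval $I$ of length $O(\omega^3)$ around $\theta^*$, and $X\ge\beta+\omega^3$ after it. On $I$,

$$
|X-\beta|\le\omega^3,\qquad z=h_1+\omega^2+O(\omega^3),\qquad 6\le Y\le6+O(\omega^2).
$$

The vehicle is therefore in the slit during $I$. It is in the entry or left box before $I$, and in the right or exit box after $I$. At $\theta_0$ and $\theta_3$ it is on a tube axis with zero horizontal velocity, so the pieces join. ∎

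## Appendix D. Proof of Theorem 3

Drop the coordinate $y$ and keep the tubes. Replace each gadget by the room $[-2,2]\times[h_0,h_3]$ in the coordinates $(X,z)$, with the open obstacle

$$
(\beta-\omega^3,\beta+\omega^3)\times(h_1+\omega,h_2-\omega)
$$

removed. If the height tracks $\bar z$, the trajectory passes on one side of this obstacle. When $\dot X=O(1)$, this gives

$$
X(\theta_1)\ge\beta-O(\omega)\qquad\text{or}\qquad X(\theta_2)\le\beta+O(\omega). \tag{10}
$$

*Part 1.* Delete $Y_*$ from the definitions, so that $E_0=33/(8\ell^3)$. The other formulas in Proposition 1 are unchanged apart from the value of $q$.

Choose $\sigma=-1$ in the first case of (10) and $\sigma=1$ in the second. The third-derivative jump of $X_\sigma$ has sign $-\sigma$, so the knot term in Lemma 1 is at least $-O(\omega)$. This proves (2), and the rest of Lemma 2 follows as before. The motion $X$ constructed in Appendix C avoids the obstacle, so Lemma 3 also holds. The proofs of Theorems 1 and 2 use the geometry only through these three statements.

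*Part 2.* Put $z=(r_1+r_2)/2$ and $x=(r_1-r_2)/2$. The acceleration bounds become $|\ddot x|+|\ddot z|\le1$, so the deficit $d=1-\ddot z$ is at least $|\ddot x|$.

Use the planar geometry with $\bar z=t^2/2$ and $\beta_i=0$, but now take $b_i=a_i$. Use the boundary conditions in the proof of Theorem 1, with

$$
\eta=\delta^{1/8},\qquad D^*=\delta\Big(\frac{2A}\ell+2\eta\Big),\qquad M^*=\delta\Big(\frac2\ell\sum_ia_i\bar t_i+\eta\Big).
$$

The deadline and the vertical terminal conditions are again equivalent to (5).

Suppose that a trajectory exists. Since $D=O(\delta)$, its height tracks $\bar z$. The tubes and the bound $|\ddot x|\le1$ give $\dot X=O(\sqrt{\omega/\delta})$ at both ends of each gadget. Also $\int|\ddot X|=O(1)$, so $\dot X=O(1)$ and (10) holds.

Consider the first case of (10). Put $s=(t-\theta_0)/\ell$, and let $\nu_+$ and $\nu_-$ be the positive and negative parts of $X''(s)\,ds$ on the gadget. Up to errors $O(\delta)$, they have the same mass $m$, and

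$$
\int(1-s)_+\,d(\nu_+-\nu_-)\ge1,\qquad \int s\,d(\nu_--\nu_+)=2.
$$

The first relation implies

$$
m\ge1+\frac13\int s\,d\nu_+-O(\delta).
$$

The second case of (10) is the mirror image. Every gadget therefore has $\int|\ddot X|\,dt\ge2/\ell-O(\delta)$.

The bound $D\le D^*$ now forces $m=1+O(\eta)$ in every gadget. It leaves only $O(\delta\eta)$ for the rest of the deficit. In the first case, it also gives $\int s\,d\nu_+=O(\eta)$, and hence

$$
\int(t-\bar t_i)|\ddot X|\,dt=2-3m+O(\eta)=-1+O(\eta).
$$

In the second case this integral is $1+O(\eta)$. Write $\sigma_i$ for its sign. Then

$$
\delta^{-1}M=\frac2\ell\sum_ia_i\bar t_i+\sum_i\sigma_ia_i+O(\eta),
$$

and (5) shows that $\sigma$ is balanced.

Conversely, let $\sigma$ be balanced. If $\sigma_i=-1$, put $s=(t-t_{i0})/\ell$ and let $X'(s)$ be the piecewise linear function through

$$
(\sqrt\delta,0),\quad(2\sqrt\delta,1+\delta^{1/4}),\quad(1,1+\delta^{1/4}),\quad(1+\sqrt\delta,v),\quad(3-2\sqrt\delta,v),\quad(3-\sqrt\delta,0),
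$$

extended by zero. Choose $v=\frac12+O(\delta^{1/4})$ so that the total displacement is $2$. If $\sigma_i=1$, use the mirror image. Then

$$
\int|\ddot X|\,dt=\frac2\ell+O(\delta^{1/4}),\qquad \int(t-\bar t_i)|\ddot X|\,dt=\sigma_i+O(\delta^{1/4}),\qquad |\ddot x|=O(\sqrt\delta).
$$

Set $d=|\ddot x|+\delta\lambda\mathbf 1_{[0.8,0.9]}$ with $\lambda\in[0,15\eta]$. This deficit satisfies the acceleration bounds. As in the proof of Theorem 1, some such $\lambda$ satisfies (5).

It remains to check the obstacles. The crossing times differ from the nominal ones by $O(\delta)$, so all horizontal motion takes place inside the rooms. For $\sigma_i=-1$, the function $X$ is nondecreasing and $X(t_{i1})\ge\delta^{1/4}/2$, so the point clears the obstacle. The case $\sigma_i=1$ is symmetric. ∎
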